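# A Constant-Factor Optimal Policy for Shape Localization with Inner and Outer Containment Questions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the recovery of a whole shape from noisy answers to two questions: does the target lie inside a chosen window, and does it cover a chosen window? Windows are unrestricted, and the cost and noise of a question depend only on its type. The target is a random vector of any dimension, the loss is absolute or squared error, and the prior is arbitrary provided that it has finite risk. We give a myopic policy that selects its questions from the current Bayes estimate and its risk. For noise models with finite Rényi divergence of some order above one, such as Gaussians, we compare this policy with the best policy that may ask *arbitrary* yes/no questions. For every budget, it comes within a factor $1+\eta$ of the optimal risk after spending a multiple of that budget which depends on neither the prior nor the dimension. For large budgets the multiple is of order $\eta^{-2}$, and this order is necessary for absolute error. With a suitable stopping rule and the same slack in risk, the policy also meets Shannon's rate-distortion bound on cost, up to a constant factor and a logarithmic term, for any informative noise.

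## 1. Introduction

We consider the problem of finding the full outline of an object by asking noisy and costly questions about the region it fills. Sznitman et al. (2013) posed a version of this problem for electron microscopy. Their target is an interval on one strip of an image, and a question asks whether a window contains it. They showed that a greedy policy minimizes posterior entropy plus cost over every horizon.

Two things separate that theorem from the goal behind it. First, low entropy does not imply an accurate outline. The optimality condition constrains only the type and the posterior mass of each question, so it can be met by a policy that refines one endpoint forever and ignores the other. Second, a real target is a shape with many dependent coordinates. In high dimension, containment questions form a tiny subset of all yes/no questions, and they need not align with the features of the shape that matter.

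In this paper, we show that the restriction to containment costs only a constant factor, if both directions of containment may be tested on arbitrary windows. Let $D^*(T)$ be the least expected absolute or squared error attainable with arbitrary noisy yes/no questions of total cost $T$. Under a moment condition on the noise, our policy has expected error at most
$$(1+\eta)\,D^*(T)\qquad\text{after spending}\qquad O\big(\eta^{-2}(T+\log(2/\eta))\big).$$
The implied constant depends only on the question types. The prior needs only finite risk, and may be discrete, multimodal or heavy-tailed. The policy is told neither $T$ nor $\eta$. It draws a random box around its current estimate, asks whether the target is in the box, and updates the posterior.

We also bound the expected cost in terms of the rate-distortion function. For segmentation masks, we show that the original, one-directional question suffices when the tolerated error is a fixed fraction of the maximal object size. Finally, we prove that the second direction is needed in general, and that the factor $\eta^{-2}$ cannot be improved for absolute error.

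Sec. 2 discusses earlier work and Sec. 3 states the problem. Sec. 4 presents the policy and the main results. Sec. 5 treats masks and lower bounds, and Sec. 6 concludes.

## 2. Related Literature

Noisy *Twenty Questions* has its roots in the bisection scheme of Horstein (1963). Jedynak et al. (2012) proved that bisection is optimal for entropy loss, and Sznitman et al. (2013) extended this to intervals and priced questions. Geometric error has been analysed for a point on a line (Waeber et al., 2013), and in fixed dimension with unrestricted query sets (Zhou & Hero, 2021). Chen et al. (2015) compare greedy information gain with the best policy over the same family of tests. Our benchmark is the best policy over all yes/no questions.

On binary vectors, containment questions are pooled tests. Approximate recovery by noisy group testing is well understood for uniformly random sparse sets (Scarlett, 2019; Coja-Oghlan et al., 2024). For arbitrary priors, Nikpey et al. (2024) obtain exact recovery with $O(H(X)+E|X|)$ noiseless tests. Kontonis et al. (2024) use noiseless questions of both directions to identify a member of a finite class with logarithmically many questions. These last two results pay for identifying the target exactly. When some error is tolerated, most of the entropy may lie in irrelevant detail, and the difficulty is to avoid paying for it.

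The closest result in spirit is that of Jalal et al. (2021). They show that real-valued Gaussian linear measurements recover a signal from any prior with error within a constant factor of a covering radius, using a number of measurements logarithmic in the covering number. Our measurements are noisy bits aligned with the coordinates, and our factor in the error is $1+\eta$.

Several of our tools are borrowed. Kushilevitz et al. (2000) sample coordinates at a density inverse to the distance of interest, and Rahimi & Recht (2007) obtain exponential kernels from random axis-parallel cuts. Charging excess loss to information about a rate-distortion reconstruction follows Russo & Van Roy (2022). We also use square-root likelihood martingales (Walker, 2004), selection of a majority cluster of estimates (Nemirovski & Yudin, 1983), and channel simulation by rejection sampling (Harsha et al., 2010).

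## 3. Formulation and Objective

The target $X$ is a random vector in $\mathbb R^d$ with prior $p_0$. Fix $r\in\{1,2\}$, let $\ell(x,u)=\sum_i|x_i-u_i|^r$, and assume that $E\,\ell(X,0)<\infty$. For $0<\eta\le1$,
$$\ell(x,v)\le(1+\eta)\,\ell(x,u)+(2/\eta)\,\ell(u,v).\tag{1}$$
We often use the case $\eta=1$ without comment. Logarithms are natural, and $c$ denotes an absolute constant that may change from line to line.

A question consists of a Borel set $A\subseteq\mathbb R^d$ and a type $k\in\{1,\dots,K\}$. It costs $W(k)>0$. Given $X$ and the past, its answer has density $f_1^k$ if $X\in A$ and $f_0^k$ otherwise. A policy chooses its questions adaptively, possibly at random, and returns an estimate $\hat X$. Its *risk* is $E\,\ell(X,\hat X)$.

The *containment questions* are the *outer* question "is $X\le b$?" and the *inner* question "is $X\ge a$?", with inequalities read coordinatewise. For an interval $(X_1^*,X_2^*)$, take $X=(-X_1^*,X_2^*)$. The outer question is then that of Sznitman et al. (2013). Concatenating such pairs describes a shape across many strips. Pixel masks are treated in Sec. 5.

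Let $C_k\le\log2$ be the capacity of the channel $(f_0^k,f_1^k)$. Let $k^*$ attain $C=\max_kC_k/W(k)$, and assume $C>0$. Some results also need the following condition.

**Condition (N).** There are $s\in(0,1]$ and $J<\infty$ such that $\int(f_z^k)^{1+s}(f_{1-z}^k)^{-s}\le e^{sJW(k)}$ for all $k$ and $z\in\{0,1\}$.

This holds for Gaussian models with any positive variances, and for finite alphabets on which $f_0^k$ and $f_1^k$ have the same support. By Jensen's inequality it implies $\mathrm{KL}(f_z^k\|f_{1-z}^k)\le JW(k)$, and hence $C\le J$.

**Objective:** We compete with policies that may use all Borel sets $A$. The first benchmark is
$$D^*(T)=\inf\{E\,\ell(X,\hat X):\ \text{the total cost is at most }T\text{ on every run}\}.$$
The second is the rate-distortion function $R(D)=\inf\{I(X;U):E\,\ell(X,U)\le D\}$. An answer of type $k$ carries at most $CW(k)$ nats. By the chain rule, every policy of risk at most $D$ therefore has expected cost at least $R(D)/C$.

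## 4. Near-Optimal and Myopic Policy

We first analyse a single round of the policy below, and then pass to arbitrary horizons. Let $q=\lceil2/C_{k^*}\rceil$.

> **Algorithm 1** Random Box Search
>
> **for** $n=0,1,2,\dots$ **do**
> 1. Let $m_n$ be a coordinatewise median ($r=1$) or the mean ($r=2$) of $p_n$. Let $V_n=\int\ell(x,m_n)\,p_n(dx)$.
> 2. Draw $j$ uniformly from $\{1,2\}$, and draw independent standard exponential variables $\xi_i^\pm$. Set $a_i=m_{n,i}-(V_n\xi_i^-/j)^{1/r}$ and $b_i=m_{n,i}+(V_n\xi_i^+/j)^{1/r}$.
> 3. Ask "is $X\le b$?" and "is $X\ge a$?" $q$ times each, with type $k^*$.
> 4. Compute the posterior $p_{n+1}$.

Let $B_n$ be the history before round $n$. The point $m_n$ is a Bayes estimate given $B_n$, so the risk after $N$ rounds is $EV_N$. If $V_n=0$, the target is known.

### 4.1. One Round

Fix a round, drop the index $n$, and assume $V>0$. Write $Q(f)=\int f\,dQ$, and define the following functions of $x$:
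$$L=\ell(x,m),\qquad y=L/V,\qquad w=e^{-y},\qquad\rho=(1-ew)^2,\qquad Z=\mathbb 1_{a\le x\le b}.$$

Let $\mu$ be the measure on $\{1,\dots,d\}\times\mathbb R$ with density $r|t|^{r-1}$ on each line. Let $E_x$ be the set of $(i,t)$ with $t$ strictly between $0$ and $x_i-m_i$, so that $\mu(E_x)=L(x)$. Given $j$, the box can be generated from a Poisson process $\Pi$ of intensity $j\mu/V$: the offsets $a_i-m_i$ and $b_i-m_i$ are the points of line $i$ nearest to $0$ on either side. Then $Z(x)=1$ exactly when $\Pi$ misses $E_x$, and $E[Z(x)\mid j]=w(x)^j$.

For two laws on $\mathbb R^d$, define the pseudometric
$$\delta(Q,Q')=\big(E\,[Q(Z)-Q'(Z)]^2\big)^{1/2},$$
where the expectation is over the box. Let $\delta^{(j)}$ be the same quantity given $j$. Then
$$|Q(w^j)-Q'(w^j)|\le\delta^{(j)},\qquad(\delta^{(1)})^2+(\delta^{(2)})^2=2\delta^2.\tag{2}$$

Let $g_Q$ be the density of the round's observation, meaning the box and the answers, when the target has law $Q$. The box is always built from $(m,V)$. For $\theta>0$, define the loss-weighted posterior $p^\theta=\frac{L+\theta}{V+\theta}\,p$. By Bayes' formula and the optimality of $m_{n+1}$,
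$$V_{n+1}+\theta\le p_{n+1}(L+\theta)=(V_n+\theta)\,g_{p^\theta}/g_p.\tag{3}$$

**Lemma 4.1.** *A round costs at most $6/C$. For any laws $Q,Q'$, with $\delta=\delta(Q,Q')$,*
$$\int\sqrt{g_Qg_{Q'}}\le e^{-\delta^2/128},\qquad\mathrm{KL}(g_Q\|g_{Q'})\ge\delta^2/64.$$

*Proof.* The cost bound follows from $q\le3/C_{k^*}$. Write $f_z=f_z^{k^*}$. Capacity is at most the largest $\chi^2$ divergence of $f_z$ from $(f_0+f_1)/2$, so
$$C_{k^*}\le\int\frac{(f_1-f_0)^2}{2(f_0+f_1)}\le2\Big(1-\int\sqrt{f_0f_1}\Big).$$
The laws $P_0,P_1$ of $q$ repeated answers thus have total variation distance at least $1-e^{-qC_{k^*}/2}\ge1/2$. If the event $G$ attains this distance, then $(\mathbb 1_G-P_0(G))/(P_1(G)-P_0(G))$ is an unbiased estimate of the true answer, of absolute value at most $2$.

The product of the outer and inner estimates is unbiased for $Z(X)$ and lies in $[-4,4]$. Given the box, the answers under $Q$ and $Q'$ are therefore at total variation distance $\mathrm{TV}\ge|Q(Z)-Q'(Z)|/8$. Their Bhattacharyya coefficient is at most $1-\mathrm{TV}^2/2$, and averaging over the box gives the first inequality. The second follows from $\mathrm{KL}\ge-2\log\int\sqrt{g_Qg_{Q'}}$. □

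The next lemma shows that a cluster far from the current estimate is always noticed. Let $\kappa=10^6$.

**Lemma 4.2.** *Suppose that $Q$ is carried by $\{x:\ell(x,u)\le\sigma\}$, that $L(u)\ge\kappa\sigma$, and that $0<\theta\le\sigma$. Then $\delta(Q,p)+\delta(Q,p^\theta)\ge1/200$.*

*Proof.* Condition on $j=1$. Let $\Delta(x)=\mu(E_x\triangle E_u)$ and
$$\nu(x)=P(Z(x)\ne Z(u))=w(x)+w(u)-2\sqrt{w(x)w(u)}\,e^{-\Delta(x)/2V}.$$
Since $Z(u)$ is binary, $E|Q'(Z)-Z(u)|=Q'(\nu)$ for every law $Q'$. Hence $\delta^{(1)}(Q,Q')\ge Q'(\nu)-Q(\nu)$. It is enough to show that
$$Q(\nu)\le1/300\quad\text{and}\quad\max\{p(\nu),p^\theta(\nu)\}\ge1/89,$$
because $(1/89-1/300)/\sqrt2>1/200$.

Put $z=x-m$ and $h=u-m$. For $r=1$ we have $\Delta=\ell(x,u)$. For $r=2$ we have $\Delta=\sum_i\big|z_i|z_i|-h_i|h_i|\big|$, which lies between $\ell(x,u)/2$ and $\|x-u\|(\|z\|+\|h\|)$. In both cases $\Delta\ge\ell(x,u)/2$ everywhere, and $\Delta\le3L(u)/\sqrt\kappa$ when $\ell(x,u)\le\sigma$. For such $x$,
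$$\nu(x)\le e^{-\mu(E_x\cap E_u)/V}\frac\Delta V\le\frac\Delta{L(u)-\Delta}\le\frac1{300}.$$

If $L(u)\ge2V$, Jensen's inequality gives $p(\nu)\ge p(w)-w(u)\ge e^{-1}-e^{-2}$.

Otherwise $w(u)\ge e^{-2}$ and $\theta\le V$. Let $v=\ell(x,u)/V\le2y+4$. By the arithmetic-geometric mean inequality,
$$\nu\ge w(u)(1-e^{-v/4})\ge e^{-2}\frac v{4+v}\ge e^{-2}\frac v{2y+8}.$$
Since $m$ is a Bayes estimate, $p(v)\ge1$. Thus $e^{-2}\le2p(y\nu)+8p(\nu)\le4p^\theta(\nu)+8p(\nu)$, and $12e^2<89$. □

A finer argument detects small improvements on the current estimate. Let $\gamma(\varepsilon)=1/\varepsilon$ if $r=1$, and $\gamma(\varepsilon)=\log(16/\varepsilon)$ if $r=2$.

**Lemma 4.3.** *Let $Q(L)<\infty$, $u\in\mathbb R^d$, $0<\varepsilon\le1$, $\theta>0$ and $\delta=\delta(Q,p)$. Then*
$$Q\big(L-\ell(\cdot,u)\big)\le\varepsilon\big(V+Q(L)+L(u)\big)+484\,\gamma(\varepsilon)V\delta^2+24\,(Q+p)(\rho L).\tag{4}$$
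*Moreover,*
$$p\big(\rho\,(V+L)\big)\le16(V+\theta)\,\delta(p,p^\theta),\qquad Q(\rho)\le p(\rho)+13\,\delta.\tag{5}$$

*Proof.* For $\phi\in L^1(\mu)\cap L^2(\mu)$, let $F(x)=\int_{E_x}\phi\,d\mu$ and $\Phi=\sum_\Pi\phi-(j/V)\int\phi\,d\mu$. Given $j$, the Poisson variance formula and independence over disjoint sets give
$$E\,\Phi^2=(j/V)\|\phi\|^2,\qquad E[Z(x)\Phi]=-(j/V)\,w(x)^jF(x),$$
where $\|\phi\|$ is the norm in $L^2(\mu)$. By Cauchy–Schwarz, $|(Q-p)(w^jF)|\le\sqrt{V/j}\,\|\phi\|\,\delta^{(j)}$.

The two values of $j$ let us cancel the weights $w^j$, through the identity $1=2ew-e^2w^2+\rho$. Using (2) and $8e^2+e^4<11^2$, we obtain
$$(Q-p)(F)\le11\sqrt V\,\|\phi\|\,\delta+(Q+p)(\rho|F|).\tag{6}$$

*Case $r=1$.* Take $\phi=\mathbb 1_{E_u}$. Then $\|\phi\|^2=L(u)$, $0\le F\le L$, and $L-\ell(\cdot,u)=2F-L(u)$. This last function has nonpositive mean under $p$, so the left side of (4) is at most $2(Q-p)(F)$. Now apply (6) and $22\sqrt{VL(u)}\,\delta\le\varepsilon L(u)+121V\delta^2/\varepsilon$.

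*Case $r=2$.* Let $z=x-m$ and $h=Q(z)$. Since $p(z)=0$, the left side of (4) is at most $\|h\|^2=(Q-p)(h\cdot z)$. Take
$$\phi(i,t)=\frac{h_i}{2t}\quad\text{if }\ \frac{|h_i|}8<|t|<\frac{2|h_i|}\varepsilon,\qquad\phi(i,t)=0\quad\text{otherwise}.$$
Then $\|\phi\|^2=\gamma(\varepsilon)\|h\|^2$. Also $F=h\cdot\tilde z$, where $|\tilde z_i|\le|z_i|$ and $|z_i-\tilde z_i|\le|h_i|/8+(|z_i|-2|h_i|/\varepsilon)_+$. The inequality $(\alpha-\beta)_+\le\alpha^2/(4\beta)$ gives
$$|F-h\cdot z|\le\|h\|^2/8+\varepsilon L/8.$$
Since $|F|\le\|h\|\sqrt L$ and $\rho\le3$, inequality (6) yields
$$\|h\|^2\le\frac{\|h\|^2}4+\frac\varepsilon8\big(V+Q(L)\big)+11\|h\|\sqrt{\gamma(\varepsilon)V}\,\delta+\|h\|\sqrt{6(Q+p)(\rho L)}.$$
Applying $\|h\|\beta\le\|h\|^2/4+\beta^2$ to each of the last two terms proves (4).

*Proof of (5).* The ratio $(1-e^{1-y})/(y-1)$ is positive. It is at most $e-1$ for $y<1$, and at most $\min\{1,1/(y-1)\}$ for $y>1$. Hence $(1+y)\rho\le4(y-1)(1-ew)$. Since $p(y)=1$,
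$$p\big(\rho(V+L)\big)\le-4e\,p\big((L-V)w\big)=4e(V+\theta)\big(p(w)-p^\theta(w)\big).$$
The first bound follows from (2) and $4\sqrt2\,e<16$. For the second, expand $\rho=1-2ew+e^2w^2$ and use (2) with $8e^2+2e^4<13^2$. □

### 4.2. Arbitrary Horizons

We now show that the policy competes with every finite codebook, although it is given none.

**Theorem 4.4.** *Let $u_1,\dots,u_M$ satisfy $E\min_i\ell(X,u_i)\le D$ and $\max_{i,i'}\ell(u_i,u_{i'})\le\Lambda$, where $0<D\le\Lambda$. For $0<\eta\le1$, Algorithm 1 satisfies*
$$EV_N\le(1+\eta)D\qquad\text{whenever}\qquad N\ge\frac c{\eta^2}\log\frac{2M\Lambda}{\eta D}.$$

*Proof.* After rescaling $\eta$, it suffices to assume $\eta\le1/4$ and to find a function $\hat X$ of $B_N$ with risk at most $(1+c\eta)D$. Set
$$H=\log\frac{2M\Lambda}{\eta D},\qquad\theta=\eta D,\qquad\pi=\frac{\eta^4D}\Lambda\ge e^{-4H}.$$
Note that $V_0\le E\,\ell(X,u_1)\le4\Lambda$.

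*Step 1: cells.* Partition $\mathbb R^d$ into cells according to the nearest codeword $u$, with ties broken by index, and the number $\sigma\in\{D,2D,4D,\dots\}$ with $\sigma/2<\ell(x,u)+D\le\sigma$. Then $E\,\sigma(X)\le4D$.

Call a cell *heavy* if its prior mass is at least $\pi^2/M$. The cells with $\sigma>D/\pi$ have total mass at most $4\pi$, and there are at most $2M/\pi$ other cells. So $X$ lies in a heavy cell with probability at least $1-6\pi$.

Fix a heavy cell $\Gamma$ with parameters $(u,\sigma)$. Let $P_\Gamma$ and $E_\Gamma$ denote conditioning on $X\in\Gamma$. Put
$$Q_n=p_n(\cdot\mid\Gamma),\qquad\delta_n=\delta(Q_n,p_n)+\delta(Q_n,p_n^\theta),$$
with $\delta_n=0$ if $V_n=0$.

*Step 2: the sum of the $\delta_n^2$ is small.* Consider
$$\Xi_n=\frac1{p_n(\Gamma)},\qquad\Xi_n'=\frac{V_n+\theta}{\theta\,p_n(\Gamma)}.$$
Both are at least $1$, and both start below $e^{11H}$. By Bayes' formula and (3),
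$$\Xi_{n+1}/\Xi_n=g_{p_n}/g_{Q_n},\qquad\Xi_{n+1}'/\Xi_n'\le g_{p_n^\theta}/g_{Q_n}.$$
Under $P_\Gamma$, the observation in round $n$ has conditional density $g_{Q_n}$. By Lemma 4.1,
$$\sqrt{\Xi_n}\,\exp\Big(\sum_{i<n}\delta(Q_i,p_i)^2/128\Big)$$
is a supermartingale. The same holds with $\Xi_n'$ and $p_i^\theta$ in place of $\Xi_n$ and $p_i$. Cauchy–Schwarz then gives
$$E_\Gamma\exp\Big(\sum_{n<N}\delta_n^2/512\Big)\le e^{6H},\qquad\text{and hence}\qquad E_\Gamma\sum_{n<N}\delta_n^2\le cH.\tag{7}$$

Call round $n$ *near* if $\ell(m_n,u)\le\kappa\sigma$, and *far* otherwise. If $V_n=0$, then $m_n=X$ and the round is near. In a far round, $\delta_n\ge1/200$ by Lemma 4.2. By (7) and Markov's inequality, for $N$ as in the theorem,
$$P_\Gamma(\text{more than }\eta N\text{ of the first }N\text{ rounds are far})\le e^{6H-\eta N/c}\le\pi.\tag{8}$$

*Step 3: near rounds have small excess loss.* Let $\Lambda'=4\kappa\Lambda/\eta^2$. Put $\tilde m_n=m_n$ if $\ell(m_n,u_1)\le\Lambda'$, and $\tilde m_n=u_1$ otherwise. This definition does not depend on $\Gamma$. Let $G_n=\ell(X,\tilde m_n)-\ell(X,u)$. We claim that in each near round $\ell(\tilde m_n,u)\le\kappa\sigma$, and
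$$E_\Gamma[G_n\mid B_n]\le c\sigma\big(\eta+\delta_n^2/\eta\big)+\mathbb 1_{V_n\le\theta}\,Q_n(L).\tag{9}$$

If $\tilde m_n\ne m_n$, then $\Lambda'<2\kappa\sigma+2\Lambda$, so $\Lambda\le\eta^2\sigma$. Thus $\ell(\tilde m_n,u)\le\sigma$, and (1) gives $G_n\le3\eta\sigma$.

Now let $\tilde m_n=m_n$. Then $L\le4\kappa\sigma$ on $\Gamma$, and there are three cases.

- If $V_n\le\theta$, then (9) is immediate.
- If $V_n>32\kappa\sigma$, then $Q_n(w)\ge7/8$, whereas $p_n^\theta(w)\le(V_n/e+\theta)/(V_n+\theta)\le0.69$. So $\delta_n\ge1/8$ by (2), and (9) follows from $G_n\le4\kappa\sigma$.
- If $\theta<V_n\le32\kappa\sigma$, apply (5) with $\delta(p_n,p_n^\theta)\le\delta_n$. This gives $p_n(\rho L)\le32V_n\delta_n$ and $Q_n(\rho)\le45\delta_n$, so $(Q_n+p_n)(\rho L)\le c\sigma\delta_n$. Then (4) with $\varepsilon=\eta$ gives (9), because $\gamma(\eta)\le16/\eta$ and $\delta_n\le\eta+\delta_n^2/\eta$.

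*Step 4: combining the rounds.* Among the sets $I\subseteq\{0,\dots,N-1\}$ with $|I|\ge(1-\eta)N$, choose one minimizing $\max_{n,n'\in I}\ell(\tilde m_n,\tilde m_{n'})$. Let $\hat X$ be the average of $\tilde m_n$ over $I$. Let $\mathcal G$ be the event that the cell of $X$ is heavy and that at most $\eta N$ rounds are far for it. By Step 1 and (8), $P(\mathcal G^c)\le7\pi$.

On $\mathcal G$, the near rounds form an admissible set, so the minimum is at most $4\kappa\sigma$. The set $I$ also contains a near round. Hence $|G_n|\le c\sigma$ whenever $n$ is near or belongs to $I$. These two sets of rounds differ in at most $2\eta N$ elements. By convexity of the loss,
$$\ell(X,\hat X)-\ell(X,u)\le\frac1{|I|}\sum_{n\in I}G_n\le\frac1N\sum_{n\text{ near}}G_n+c\eta\sigma\qquad\text{on }\mathcal G.$$
Multiply by $\mathbb 1_{\mathcal G}$ and take $E_\Gamma$. Since $G_n\ge-\sigma$, removing the indicator from the last sum costs at most $\pi\sigma\le\eta\sigma$, by (8). Apply (9) and (7), and sum over the heavy cells, weighted by their masses. The last term of (9) contributes at most $\theta$, because $E[\mathbb 1_{V_n\le\theta}\,\ell(X,m_n)]\le\theta$. We obtain
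$$E\big[\mathbb 1_{\mathcal G}\big(\ell(X,\hat X)-\ell(X,u(X))\big)\big]\le cD\Big(\eta+\frac H{\eta N}\Big)+\theta\le c\eta D.$$

On every run, $\ell(\hat X,u_1)\le\Lambda'$ by convexity. So (1) bounds the excess loss by $\eta\sigma(X)+c\Lambda/\eta^3$. The event $\mathcal G^c$ thus contributes at most $4\eta D+c\pi\Lambda/\eta^3\le c\eta D$. □

Our main result follows by turning an arbitrary policy into a codebook.

**Theorem 4.5.** *Assume (N). For all $T\ge0$ and $0<\eta\le1$, Algorithm 1 satisfies*
$$EV_N\le(1+\eta)\,D^*(T)\qquad\text{whenever}\qquad N\ge\frac c{s^2\eta^2}\Big(JT+\log\frac2\eta\Big).$$
*These $N$ rounds cost at most $6N/C$.*

*Proof.* Take $D>D^*(T)$, and a policy of cost at most $T$ and risk at most $D$. Let $P_x$ be the law of its transcript, including its own randomness, when $X=x$. Let $D(x)=E_x\ell(x,\hat X)$, and choose $x_0$ with $D(x_0)\le D$.

Let $\omega$ be the running likelihood ratio of $P_x$ to $P_{x'}$. By (N), $\omega^{1+s}\exp(-sJ\cdot\text{cost so far})$ is a supermartingale under $P_{x'}$. Hence, for all $x,x'$,
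$$\int(dP_x/dP_{x'})^{1+s}\,dP_{x'}\le e^{sJT}.\tag{10}$$

The event $\{\ell(x_0,\hat X)\le2D\}$ has probability at least $1/2$ under $P_{x_0}$. By (10) and Hölder's inequality, it has probability at least $\zeta=2^{-1-1/s}e^{-JT}$ under every $P_x$. On this event, $\ell(x,x_0)\le2\ell(x,\hat X)+4D$. Therefore
$$\ell(x,x_0)\le2D(x)/\zeta+4D,\qquad E\,\ell(X,x_0)\le6D/\zeta.\tag{11}$$

Let $\varepsilon=\eta\zeta$, $\beta=e^{JT}\varepsilon^{-1/s}$ and $\omega_x=dP_x/dP_{x_0}$. By (10) and Markov's inequality, $P_x(\omega_x>\beta)\le\varepsilon$. Draw $M=\lceil2\beta\log(1/\varepsilon)\rceil$ independent transcripts from $P_{x_0}$, and let $u_1,\dots,u_M$ be their outputs.

Given $x$, accept each transcript with probability $(\omega_x/\beta)\mathbb 1_{\omega_x\le\beta}$. Each is accepted with overall probability at least $1/(2\beta)$, so none is accepted with probability at most $\varepsilon$. The first accepted transcript has law $P_x(\cdot\mid\omega_x\le\beta)$. Represent $x$ by its output, or by $x_0$ if none is accepted. By (11), the codebook $\{x_0,u_1,\dots,u_M\}$ has expected distortion at most
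$$D/(1-\varepsilon)+6\varepsilon D/\zeta\le(1+8\eta)D.$$

Also $E\,\ell(x_0,u_i)\le D$. So for some realization, the distortion plus $(\eta/M)\sum_i\ell(x_0,u_i)$ is at most $(1+9\eta)D$. That codebook satisfies the hypotheses of Theorem 4.4 with distortion $(1+9\eta)D$ and $\Lambda=40MD/\eta$. Finally,
$$\log(M+1)\le cs^{-2}\big(JT+\log(2/\eta)\big).$$
The resulting bound on $N$ does not depend on $D$. Let $D\downarrow D^*(T)$ and rescale $\eta$. □

If $T<\min_kW(k)$, the benchmark can ask nothing and $D^*(T)=V_0$. Otherwise the term $\log(2/\eta)$ can be absorbed into a multiple of $T$. The overhead is therefore a factor depending only on $\eta$ and the question types.

### 4.3. Expected Cost

When cost is charged in expectation, we add a stopping rule. The rule depends on the prior and the desired accuracy, but the choice of questions is unchanged. Condition (N) is not needed for the next theorem.

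**Theorem 4.6.** *For all $D>0$ and $0<\eta\le1$, there is a stopping time $\tau$ for Algorithm 1 such that $EV_\tau\le(1+\eta)D$ and*
$$E\tau\le c\left(\frac{\gamma(\eta)}\eta R(D)+\frac1{\eta^2}\log\Big(1+\frac{V_0}D\Big)\right).$$
*The expected cost is at most $6E\tau/C$.*

*Proof.* We may assume $V_0>0$. Choose $U$ with $E\,\ell(X,U)\le D$ and $I(X;U)\le R(D)+\log(1+V_0/D)$, independent of the run given $X$. Let $D_n=E[\ell(X,U)\mid B_n]$, and let $\tau$ be the first $n$ with
$$V_n-D_n\le\tfrac\eta3(V_n+D).$$

Let $Q_n^u$ be the law of $X$ given $B_n$ and $U=u$. Put $\chi_n=E[\delta(Q_n^U,p_n)^2\mid B_n]$ and $\psi_n=\delta(p_n,p_n^D)$. By Lemma 4.1, round $n$ gives at least $E\chi_n/64$ nats of conditional information about $U$. By (3) and the same lemma, it lowers $E\log(V_n+D)$ by at least $E\psi_n^2/64$. Summing, and using data processing,
$$\sum_nE\chi_n\le64\,I(X;U),\qquad\sum_nE\psi_n^2\le64\log(1+V_0/D).\tag{12}$$

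For $n<\tau$ we have $D_n<V_n$, so $E[\ell(U,m_n)\mid B_n]\le4V_n$. Average (4) over $U$, with $Q=Q_n^U$ and $\varepsilon=\eta/36$, and apply (5). This gives
$$\tfrac\eta3(V_n+D)<V_n-D_n\le\tfrac\eta6V_n+c\gamma(\eta)V_n\chi_n+c(V_n+D)\psi_n.$$
So either $\gamma(\eta)\chi_n\ge\eta/c$ or $\psi_n\ge\eta/c$. Thus
$$\mathbb 1_{n<\tau}\le c\gamma(\eta)\chi_n/\eta+c\psi_n^2/\eta^2.$$
With (12) and $\gamma(\eta)\le16/\eta$, this proves the bound on $E\tau$. Finally $ED_\tau\le D$, so $(1-\eta/3)EV_\tau\le(1+\eta/3)D$. This implies $EV_\tau\le(1+\eta)D$. □

We can now return to an objective of the form used by Sznitman et al. (2013), with entropy replaced by estimation error.

**Corollary 4.7.** *Assume (N), and let $\lambda>0$. The infimum of $E[\ell(X,\hat X)+\lambda\cdot\mathrm{cost}]$ over stopping times for Algorithm 1 is at most $cJ/C$ times its infimum over all policies with arbitrary questions.*

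*Proof.* Consider a policy of risk less than $D$ and expected cost less than $T$, so that $R(D)\le CT$. There is an $x_0$ at which its conditional risk and expected cost are at most $2D$ and $2T$. By the chain rule, $\mathrm{KL}(P_{x_0}\|P_x)\le2JT$ for every $x$.

The event $\{\ell(x_0,\hat X)\le4D\}$ has probability at least $1/2$ under $P_{x_0}$. By data processing, it has probability at least $e^{-4JT}/4$ under each $P_x$. Arguing as for (11), we get $V_0\le16De^{4JT}$.

If $JT\le1$, stopping at once has risk at most $cD$. Otherwise, Theorem 4.6 with $\eta=1$ gives risk at most $2D$ at expected cost at most $cJT/C$. □

## 5. Efficient Strategy for Segmentation Masks

In this section, we apply the results of Sec. 4 to images, and then determine which of their features are unavoidable.

### 5.1. Formulation

Let $X\in\{0,1\}^d$ mark the pixels or voxels occupied by the objects of interest, and take $r=1$. For binary estimates, the loss counts mislabelled pixels. An outer question asks whether the objects lie inside a set of pixels. An inner question asks whether they cover a set of pixels. The number, topology and dependence of the objects are unrestricted.

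Algorithm 1 then takes a simple form. It forms the majority mask $m_n\in\{0,1\}^d$ and selects each pixel independently with probability $1-e^{-j/V_n}$. It asks whether all selected background pixels are empty, and whether all selected foreground pixels are occupied.

### 5.2. Outer Questions Only

When the tolerated error is a fixed fraction of the maximal object size, the original question is enough, however large the image. In the language of group testing, the next result gives approximate recovery under an arbitrary correlated prior.

**Corollary 5.1.** *Suppose that $X$ has at most $S$ occupied pixels, and let $0<D\le S$. There is a policy using only outer questions that has risk at most $2D$ and expected cost at most*
$$\frac cC\cdot\frac SD\log\frac{2S}D\cdot\Big(R(D)+\log\frac{2S}D\Big).$$

*Proof.* Suppose that the inner question of a round involves $h\ge1$ pixels. If $h=0$, its answer is known. For each such pixel $i$, ask the outer question whose window omits only $i$, and repeat it $\lceil2\log(2h)/C_{k^*}\rceil$ times.

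As in Lemma 4.1, this gives an unbiased estimate of $X_i$ of absolute value at most $(1-1/(2h))^{-1}$. The product of the $h$ estimates is unbiased for the inner answer and is bounded by $2$. The two inequalities of Lemma 4.1 therefore still hold, and so do the bounds on $EV_\tau$ and $E\tau$ in Theorem 4.6. We use them with $\eta=1$ and $V_0\le S$.

Before $\tau$ we have $V_n>D/2$, and $m_n$ has at most $2S$ occupied pixels. Given $B_n$ and $j$, the number $h$ is a sum of independent indicators with mean at most $8S/D$. Jensen's inequality for its size-biased law gives $E[h\log(2h)]\le Eh\cdot\log(2+2Eh)$. Each round thus has conditional expected cost at most $(c/C)(S/D)\log(2S/D)$. □

### 5.3. Lower Bounds

Inner questions on many pixels cannot be dropped in general. Let the target occupy all of $S+1$ pixels except one uniformly random hole. An outer question, or any question about a single pixel, tests at most one position of the hole. While two or more positions remain, the Bayes risk is $1$. Risk $1/4$ therefore needs $\Omega(S)$ such questions on average, even without noise, whereas $R(D)\le\log(S+1)$ for every $D$.

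The dependence on $\eta$ is also inherent to containment questions.

**Theorem 5.2.** *Let $r\in\{1,2\}$ and $0<\eta\le1/16$, and let $M\ge256$ be a power of two. There are a prior on some cube $\{-1,1\}^d$ and an $M$-point codebook of distortion at most $D$, with $\Lambda,V_0\le2D$, such that the following holds. Every policy of risk at most $(1+\eta)D$ that uses containment questions, even noiseless ones, asks on average at least $\eta^{-2/r}(\log M)/512$ questions.*

*Proof.* Let $\alpha=(4\eta)^{1/r}\le1/2$. Let $v_1,\dots,v_M\in\{-1,1\}^d$ be the rows of a Hadamard matrix with each column repeated $d/M$ times, where $\eta d\ge(\log M)/(8\alpha^2)$. Draw an index $\Theta$ uniformly. Given $\Theta$, let the coordinates of $X$ be independent signs with mean vector $\alpha v_\Theta$.

Use the codewords $v_i$ if $r=1$, and $\alpha v_i$ if $r=2$. Their distortion is at most $D=(1-4\eta)d$, and we may take $\Lambda=V_0=d$.

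Simulate each containment question by reading coordinates of $X$. If the answer is not already determined, read the unread constrained coordinates one at a time until one violates its constraint or none remains. Each read is a violation with conditional probability at least $1/4$. So the expected number $\bar n$ of reads is at most four times the expected number of questions. Each read gives at most $\alpha^2$ nats about $\Theta$, so the reads give at most $\alpha^2\bar n$ nats in total.

Let $\pi$ be the final posterior of $\Theta$ given the reads, and let $h=\sum_i\pi_iv_i$. An unread coordinate $l$ has Bayes risk $1-|\alpha h_l|^r$. By orthogonality, $\|h\|^2/d=\sum_i\pi_i^2\le\max_i\pi_i$. The risk of the policy is therefore at least
$$d-\bar n-4\eta d\sqrt{E\max_i\pi_i}.$$
It is also at most $(1-3\eta)d$. So either $\bar n\ge\eta d$ or $E\max_i\pi_i\ge1/4$. In the second case, Fano's inequality (Cover & Thomas, 1991) gives
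$$\alpha^2\bar n\ge\tfrac14\log M-\log2\ge\tfrac18\log M.$$
In both cases $\bar n\ge(\log M)/(8\alpha^2)$. The claim follows from $\alpha^2\le16\eta^{2/r}$. □

In this example $R(D)\le\log M$. For absolute error, the factor $\eta^{-2}$ multiplying $\log M$ in Theorem 4.4, and $R(D)$ in Theorem 4.6, is thus optimal. For squared error, the factor multiplying $R(D)$ is optimal up to $\log(16/\eta)$.

The factor $\eta^{-2}$ multiplying $T$ in Theorem 4.5 is also optimal for absolute error. By the channel coding theorem, arbitrary questions of total cost $T=2(\log M)/C$ convey the index of the nearest codeword with vanishing error probability as $M\to\infty$. So $D^*(T)\le(1+\eta/3)D$ for large $M$. Reaching $(1+\eta/3)D^*(T)$ then takes $\Omega(\eta^{-2}CT)$ containment questions.

## 6. Conclusion

We have shown that inner and outer containment questions come within a factor $1+\eta$ of the absolute or squared error of arbitrary yes/no questions, at a constant multiple of the cost. Under Condition (N), one myopic policy does so for every budget, dimension and prior of finite risk.

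Our guarantees concern the cost of questions, and we report no experiments. As in the original model, that cost does not depend on the size of a window, and our windows need not be connected. The policy requires posterior medians or means and the posterior risk. These are easy to compute for a prior given as a list of shapes, but may be hard for implicit priors. Efficient versions for such priors, and the exact dependence on $\eta$ for squared error, remain open.
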